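# A Nearly Linear Time Algorithm for Simultaneous Buffer and Wire Sizing of a Line Under the Exact RC Delay

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider simultaneous buffer and wire sizing when the objective is the exact delay of the RC circuit, that is, the time at which the sink voltage reaches a fixed threshold. Previous optimal algorithms minimize a substitute such as the Elmore delay. We prove that for a buffered line, the logarithm of the exact delay is a convex function of the logarithms of the sizes. This holds for switch-level buffers and for a class of nonlinear buffers. For switch-level buffers, we also prove that the Hessians of the exact delay and of the Elmore delay in these variables agree up to factors that depend only on the threshold. This leads to an algorithm EBWS for a line of $n$ segments and switch-level buffers. If the resistance and capacitance parameters and the size bounds lie in $[1/\Gamma,\Gamma]$ (fringing capacitances may be smaller), EBWS finds the global optimum to precision $\epsilon$ in $O(n\log^5(n\Gamma/\epsilon))$ real operations. Convexity extends to trees that branch only at the ends of their stages. For general trees with bounded widths, we show that minimizing the maximum exact sink delay is weakly NP-hard.

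**Index Terms—** Buffer sizing, convexity, interconnect, threshold delay, wire sizing.

## I. INTRODUCTION

Interconnect takes up a large part of the clock cycle of a VLSI circuit, and sizing wires and buffers is one of the main ways to make it faster. What a designer wants to reduce is the time at which a sink voltage crosses a threshold, usually 50% of the supply. We call this time the *exact delay* of the circuit model. It is the root of a transcendental equation. The theory of sizing has therefore been built on the Elmore delay [2], which is the first moment of the impulse response.

The Elmore delay is a posynomial in the sizes, so it is convex in their logarithms. Fishburn and Dunlop [3] used this fact for transistors, and Sapatnekar [4] used it for wires. Chu and Wong [1] gave the algorithm SBWS, which sizes a line of $n$ buffers and segments in $O(n^2+n\log(1/\epsilon))$ time. They asked for a better runtime bound and for a way to handle bounds on the sizes. General circuits were treated by Lagrangian relaxation in [5] and by multiplicative weights in [6]. In these works, optimality refers to the Elmore delay or to a model assumed to be convex.

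Much less is known about the exact delay. Rubinstein *et al.* [7] bounded the step response of an RC tree. Gupta *et al.* [8] proved that the Elmore delay is an upper bound on the 50% delay. Boese *et al.* [9] observed experimentally that the Elmore delay ranks designs well. For a line, such bounds guarantee only that an Elmore optimum is within a constant factor of the true optimum.

Other authors have changed the substitute. Menezes *et al.* [10] fitted higher moments by local optimization. Vandenberghe *et al.* [11] optimized the dominant time constant by semidefinite programming. Chen *et al.* [12] used a posynomial approximation of transmission line delay. To our knowledge, it was not known whether a local minimum of the exact delay must be global, even for an unbuffered wire.

In this paper, we keep the circuit model of [1] and optimize its exact delay. Our results are the following.

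- For a line, the logarithm of the exact delay is convex in the logarithms of the sizes, at every threshold (Theorem 1). The result covers certain buffers of finite gain, for which the slope of a waveform affects all later stages.
- For a line with switch-level buffers, the Hessian of the exact delay lies between two constant multiples of the Hessian of the Elmore delay (Theorem 2). The constants do not depend on the circuit.
- For the same lines with bounded sizes, the algorithm EBWS finds the optimum in $O(n\log^5(n\Gamma/\epsilon))$ real operations, where $\Gamma$ bounds the range of the data (Theorem 3).
- Convexity holds for trees that branch only at the ends of their stages (Corollary 1). With one branch point inside a stage, minimizing the maximum sink delay becomes weakly NP-hard (Theorem 4), although the same problem is convex under the Elmore model.

Theorem 1 builds on three known facts. The step response of an RC ladder is the distribution function of a sum of exponential random variables, as is the passage time of a birth-and-death chain [13]. Such a distribution function is log-concave in the logarithms of the weights, as Yu [14] showed using Prékopa's theorem [15]. Finally, the norm of a matrix is log-convex under diagonal scaling [16]. Other borrowed tools are credited where they are used.

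Section II defines the problem, and Section III proves the convexity results. Section IV presents EBWS. Section V treats trees, and Section VI concludes. The longer proofs of lemmas are collected in the Appendix.

## II. PROBLEM FORMULATION FOR A WIRE

A source with resistance $R_D$ is joined to a sink with capacitance $C_L$ by $n$ components. Component $i$ is a buffer or a wire segment, and its size satisfies $\underline x_i\le x_i\le\bar x_i$.

A segment is a $\pi$-type circuit. It has resistance $\hat r_i/x_i$ and capacitance $\hat c_ix_i+\hat f_i$, half of which is placed at each end. A buffer has input capacitance $\hat c_ix_i$. Its output is a voltage source $G_i(v)$ behind a resistance $\hat r_i/x_i$, where $v$ is the present input voltage. All parameters are positive, except that the fringing capacitance $\hat f_i$ may be zero.

Fix a threshold $p\in(0,1)$, and let $q=1-p$ and $L=\ln(1/q)$. Constants in $O(\cdot)$ may depend on $p$. The circuit is initially discharged, and a unit step is applied at time 0. The exact delay $T$ is the first time at which the sink voltage reaches $p$. The problem is to minimize $T$. We write $y_i=\ln x_i$ and regard both $T$ and the Elmore delay $D$ as functions of $y$.

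A buffer is *switch-level* if $G(v)=1$ for $v\ge p$ and $G(v)=0$ otherwise. More generally, a buffer is *admissible* if $G:[0,1]\to[0,1]$ is nondecreasing, $G(0)=0$, $G(v)\to1$ as $v\to1$, and $G(e^z)$ is log-concave in $z$. Log-concave functions are allowed to take the value zero. Switch-level buffers are admissible. So are the finite-gain buffers

$$G(v)=\min\left\{1,\left(\frac{(v-v_0)_+}{v_1-v_0}\right)^{\alpha}\right\},\qquad 0\le v_0<v_1\le1,\quad \alpha>0 .$$

The buffers cut the line into *stages*. A stage is an RC ladder with series resistances $r_1,\dots,r_N$, where $r_1$ belongs to its driver. A grounded capacitance $c_k$ follows each $r_k$. Every $r_k$ and $c_k$ is a posynomial in $x$.

Let $J$ be the upper triangular $N\times N$ matrix of ones, and let

$$M=\operatorname{diag}(\sqrt{r_k})\;J\;\operatorname{diag}(\sqrt{c_k}).$$

The *time constants* $\tau_1\ge\dots\ge\tau_N>0$ of the stage are the squared singular values of $M$. Throughout, $E_k,E,E',\dots$ denote independent exponential random variables of mean 1.

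*Lemma 1:* The transfer function of a stage is $1/P(s)$, where $P(s)=\prod_k(1+s\tau_k)$. Hence an input $u(t)$ produces the output $\mathbb E\,u(t-X)$, where $X=\sum_k\tau_kE_k$. The Elmore delay of the stage is $\sum_k\tau_k$.

*Proof:* Let $R=J^T\operatorname{diag}(r_k)J$ and $C=\operatorname{diag}(c_k)$. Then $R^{-1}$ is the tridiagonal conductance matrix of the ladder. The corner cofactor of $R^{-1}+sC$ does not depend on $s$, and the gain at $s=0$ is 1. By Cramer's rule, the transfer function is $1/\det(I+sRC)$. The matrix $RC$ is similar to $M^TM$, and its trace is the Elmore delay $\sum_{j\le k}r_jc_k$. ∎

Let $Q(\tau)$ be the $p$-quantile of $X$. With switch-level buffers, $T$ is the sum of $Q(\tau)$ over the stages.

## III. CONVEXITY OF THE EXACT DELAY

In this section, the $r_k$ and $c_k$ may be arbitrary nonzero posynomials in $x$. For a given stage, let $\mu(y)=(\ln\tau_1,\dots,\ln\tau_N)$. We first show how to carry convexity from the time constants to the sizes.

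*Lemma 2:* Let $\phi:\mathbb R^N\to(-\infty,\infty]$ be convex, symmetric, and nondecreasing in each variable. Then for $0\le\lambda\le1$,

$$\phi\big(\mu(\lambda y+(1-\lambda)y')\big)\le\phi\big(\lambda\mu(y)+(1-\lambda)\mu(y')\big).$$

In particular, $\phi(\mu(y))$ is convex in $y$.

*Proof:* Let $M_0$ and $M_1$ correspond to two values of $(\ln r,\ln c)$. Then $M_1=AM_0B$ for positive diagonal matrices $A$ and $B$. The midpoint corresponds to $M=A^{1/2}M_0B^{1/2}$. Since $M^TM$ is similar to $M_0^TM_1$, we have $\|M\|^2\le\|M_0\|\,\|M_1\|$.

The same argument applies to the $k$th compound matrices, whose norms are the products of the $k$ largest singular values. So the continuous function $\mu_1+\dots+\mu_k$ is convex in $(\ln r,\ln c)$. It is also nondecreasing, because scaling a row or column by a factor of at least 1 cannot decrease a singular value. Each $\ln r_j$ and $\ln c_j$ is convex in $y$. Hence $\mu_1+\dots+\mu_k$ is convex in $y$ for every $k$.

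Thus the vector on the left of the claimed inequality is weakly majorized by the vector on the right. It is therefore at most, coordinatewise, a convex combination of permutations of that vector [17, Ch. II]. The three properties of $\phi$ give the result. ∎

Prékopa's theorem [15] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. With Lemma 2, it lets us follow a whole waveform along the line.

*Theorem 1:* For a line with admissible buffers, $\ln T$ is a convex function of $y$. Consequently, every local minimum of $T$ within the size bounds is a global minimum.

*Proof:* Call a waveform $u(t;y)\in[0,1]$ *regular* if it vanishes for $t\le0$, is nondecreasing in $t$ with limit 1, and $u(e^\theta;y)$ is log-concave in $(\theta,y)$. The unit step is regular. An admissible buffer preserves regularity, since a concave nondecreasing function of a concave function is concave.

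Now let a stage have a regular input $u$. Treat $\mu$ as a free variable, and define

$$W(\theta,y,\mu)=\int_{\mathbb R^N}u\Big(e^\theta-\sum_ke^{\mu_k+\zeta_k};\,y\Big)\prod_k\exp(\zeta_k-e^{\zeta_k})\,d\zeta .$$

By Lemma 1, the output at time $e^\theta$ is $W(\theta,y,\mu(y))$.

The integrand vanishes outside the convex set $\sum_ke^{\mu_k+\zeta_k-\theta}<1$. On this set, the logarithm of the time argument is

$$\theta+\ln\Big(1-\sum_ke^{\mu_k+\zeta_k-\theta}\Big),$$

which is concave. Since $u$ is regular, the integrand is log-concave in $(\theta,y,\mu,\zeta)$. By Prékopa's theorem, $-\ln W$ is jointly convex. It is also symmetric and nondecreasing in $\mu$.

At a convex combination of $(\theta,y)$ and $(\theta',y')$, first apply Lemma 2 to the last argument of $-\ln W$, and then apply joint convexity. This shows that $-\ln W(\theta,y,\mu(y))$ is convex. The other conditions of regularity are immediate from Lemma 1.

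By induction, the sink voltage $v$ is regular. It is also continuous in $t$. The set $\{(\theta,y):v(e^\theta;y)\ge p\}$ is therefore convex, and it is the epigraph of $\ln T$. ∎

For a fast algorithm, we need to know how strongly $T$ is curved. The next lemma, proved in the Appendix, is the main estimate of the paper. Let

$$\kappa=p^2/8,\qquad K=5/q .$$

*Lemma 3:* For every $N$, all $\tau_1,\dots,\tau_N>0$, and all $h\in\mathbb R^N$,

$$\frac p2\le\frac{\partial Q}{\partial\tau_k}\le\frac1q, \tag{1}$$

$$\kappa\sum_k\tau_kh_k^2\;\le\;\frac{d^2}{da^2}Q(\tau_1e^{ah_1},\dots,\tau_Ne^{ah_N})\Big|_{a=0}\;\le\;K\sum_k\tau_kh_k^2. \tag{2}$$

*Theorem 2:* For a line with switch-level buffers, $(p/2)D\le T\le D/q$. Moreover, for every $y$,

$$\kappa\,\nabla^2D(y)\preceq\nabla^2T(y)\preceq K\,\nabla^2D(y).$$

*Proof:* As $Q$ is homogeneous of degree 1, $Q=\sum_k\tau_k\,\partial Q/\partial\tau_k$. The first claim follows from (1). By (1) and (2), both

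$$Q(e^\mu)-\kappa\sum_ke^{\mu_k}\qquad\text{and}\qquad K\sum_ke^{\mu_k}-Q(e^\mu)$$

are convex, symmetric, and nondecreasing in $\mu$. Apply Lemma 2 and sum over the stages. It follows that $T-\kappa D$ and $KD-T$ are convex in $y$. Finally, $T$ is smooth, because the step response of each stage is smooth in $(t,y)$ and has positive slope for $t>0$. ∎

## IV. THE ALGORITHM EBWS

In this section, all buffers are switch-level. Let $\Gamma\ge2$ be such that $R_D$, $C_L$, and all $\hat r_i,\hat c_i,\underline x_i,\bar x_i$ lie in $[1/\Gamma,\Gamma]$, and all $\hat f_i\le\Gamma$. As in [1], we count operations on real numbers. Our operations are arithmetic, comparison, $\exp$, $\ln$, $\sin$, and $\cos$.

Theorem 2 suggests Newton steps that combine the gradient of the exact delay with the Hessian of the Elmore delay. We first compute the gradient, then compute a step, and finally bound the number of steps.

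*Lemma 4:* For feasible $y$ and $0<\delta<1$, a vector $g$ with $\|g-\nabla T(y)\|_1\le\delta\,T(y)$ can be computed in $O(n\log^3(n\Gamma/\delta))$ operations.

We call this computation $GRAD(y,\delta)$. It inverts Laplace transforms along a contour, following Talbot [18], and is analyzed in the Appendix.

Let $H=\nabla^2D(y)$, $\rho_i=\hat r_i/x_i$, and $\gamma_i=\hat c_ix_i$. The Elmore delay contains the term $\rho_i\gamma_j$ whenever $i<j$ and no buffer lies strictly between $i$ and $j$. Each of its other terms is a nonnegative multiple of $1$, $x_i$, or $1/x_i$. So $H_{ij}=H_{ji}=-\rho_i\gamma_j$ for these pairs, and all other off-diagonal entries are zero. The diagonal of $H$ can be found in $O(n)$ operations by prefix sums. For feasible $y$, we also have

$$h^THh\ge R_D\gamma_1h_1^2+\sum_{i<n}\rho_i\gamma_{i+1}(h_i-h_{i+1})^2\ge\frac{\|h\|_\infty^2}{n\Gamma^4}. \tag{3}$$

Let $STEP(H,g,l,u)$ be the minimizer of $g^Th+\frac12h^THh$ subject to $l\le h\le u$. We find it by sweeping from the sink to the source, as SBWS does. SBWS carries one trial solution through the sweep, whereas we carry all of them at once. They are stored in a search tree with deferred updates, a device that Shi and Li [19] used for buffer insertion.

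*Lemma 5:* $STEP$ can be computed in $O(n\log(2n))$ operations.

*Proof:* Let $[\,\cdot\,]_i$ denote projection onto $[l_i,u_i]$. Put $a_1=b_{n+1}=0$. The optimality conditions are

$$h_i=\left[\frac{\gamma_ia_i+\rho_ib_{i+1}-g_i}{H_{ii}}\right]_i, \tag{4}$$

$$(a_{i+1},b_i)=\begin{cases}(a_i+\rho_ih_i,\ b_{i+1}+\gamma_ih_i)&\text{for a segment,}\\ (\rho_ih_i,\ \gamma_ih_i)&\text{for a buffer.}\end{cases} \tag{5}$$

Let $\mathcal K_i$ be the set of pairs $(a_i,b_i)$ that extend to a solution of the equations for components $i,\dots,n$. In particular, $\mathcal K_{n+1}$ is the line $b=0$.

We claim that $\mathcal K_i$ is the graph of a nondecreasing function on $\mathbb R$. For fixed $a_i$, the equations are the optimality conditions of a quadratic program in $h_i,\dots,h_n$. Its matrix $\tilde H$ is a principal submatrix of $H$, so its solution is unique. Its linear coefficients are nonincreasing in $a_i$.

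Let $h$ and $h'$ be the solutions for $a_i<a_i'$, and let $d=(h-h')_+$. Where $d_j>0$, we have $h_j>l_j$ and $h'_j<u_j$, so optimality gives $(\tilde H(h-h'))_j\le0$. The off-diagonal entries of $\tilde H$ are nonpositive, so

$$d^T\tilde Hd\le d^T\tilde H(h-h')\le0 .$$

Thus $d=0$. Every $h_j$, and hence $b_i$, is nondecreasing in $a_i$, which proves the claim.

We now obtain $\mathcal K_i$ from $\mathcal K_{i+1}$.

Case 1) Component $i$ is a segment. Eliminating $a_i$ from (4) shows that a point $(a,b)\in\mathcal K_{i+1}$ is sent to

$$(a-\rho_ih_i,\ b+\gamma_ih_i),\qquad h_i=\left[\frac{\gamma_ia+\rho_ib-g_i}{H_{ii}+\rho_i\gamma_i}\right]_i. \tag{6}$$

The quantity $\gamma_ia+\rho_ib$ increases along $\mathcal K_{i+1}$. So two searches split the curve into three arcs, on each of which the map is affine.

Case 2) Component $i$ is a buffer. Keep the arc $\rho_il_i\le a\le\rho_iu_i$. With $h_i=a/\rho_i$, map it affinely to

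$$\big((H_{ii}h_i-\rho_ib+g_i)/\gamma_i,\ \gamma_ih_i\big).$$

Then attach a horizontal ray at each end.

By the monotonicity proved above, both maps preserve the order of points. Each adds at most two breakpoints. Store the breakpoints in a balanced search tree with a pending affine map at each node, and store the two end rays separately. Searching, splitting, joining, and applying an affine map each take logarithmic time. If modified nodes are copied, all the $\mathcal K_i$ remain available at the same asymptotic cost.

Finally, go forward from $a_1=0$. Look up $b_i$ on $\mathcal K_i$. For a buffer, $h_i=b_i/\gamma_i$. For a segment, eliminating $b_{i+1}$ from (4) gives the formula for $h_i$ in (6), now with $(a,b)=(a_i,b_i)$. Then (5) gives $a_{i+1}$. ∎

The algorithm for exact-delay buffer and wire sizing (EBWS) is shown in Fig. 1.

```
ALGORITHM EBWS(ε)
1. Δ := max{1, 2 max_i ln(upper_i / lower_i)}
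2. ν := κ / (e² K Δ)
3. y := any feasible vector of logarithmic sizes
4. repeat ⌈(2/ν)(Δ + ln(4/(pqε)))⌉ times
5.     g := GRAD(y, νε/4);   H := Hessian of D at y
6.     l_i := max{-1/2, ln(lower_i) - y_i} for all i
7.     u_i := min{ 1/2, ln(upper_i) - y_i} for all i
8.     y := y + STEP(H, g/(eK), l, u)
9. return x_i := exp(y_i) for all i
```

Fig. 1. The sizing algorithm for a line. Here lower and upper are the size bounds, and $H$ is represented by $\rho$, $\gamma$, and its diagonal.

The next lemma is proved in the Appendix. The argument combines relative smoothness [20] with the box-constrained Newton method of [21]. Let $y^*$ be an optimal solution, with sizes $x^*$ and delay $T^*$.

*Lemma 6:* For $0<\epsilon<1$, $EBWS(\epsilon)$ returns feasible sizes with $T\le(1+\epsilon)T^*$.

Since $\Delta=O(\log\Gamma)$, there are $O(\log\Gamma\cdot\log(\Gamma/\epsilon))$ iterations. By Lemmas 4 and 5, each takes $O(n\log^3(n\Gamma/\epsilon))$ operations.

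The sizes converge as well. By Theorem 2, (3), and the optimality of $y^*$, every feasible $y$ satisfies

$$T(y)-T^*\ge\frac{\kappa\,\|y-y^*\|_\infty^2}{2n\Gamma^4}.$$

Also, $T^*=O(n^2\Gamma^4)$. So running EBWS with a small constant times $\epsilon^2/(n^3\Gamma^8)$ in place of $\epsilon$ gives $\|y-y^*\|_\infty\le\epsilon/2$. We have proved the following.

*Theorem 3:* Fix the threshold $p$. For a line of $n$ segments and switch-level buffers with data bounded by $\Gamma$ as above, the exact delay has a unique minimizer $x^*$ within the size bounds. For $0<\epsilon<1$, EBWS finds feasible sizes with $T\le(1+\epsilon)T^*$ and $|x_i-x_i^*|\le\epsilon x_i^*$ for all $i$, using $O(n\log^5(n\Gamma/\epsilon))$ real operations.

## V. EXTENSIONS TO INTERCONNECT TREES

We say that a tree *branches only at the ends of its stages* if every stage is a ladder, and all buffers and sinks driven by a stage are attached to its last node. The path to a sink is then a line with additional posynomial loads, so Theorem 1 applies to it.

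*Corollary 1:* Suppose a tree has admissible buffers and branches only at the ends of its stages. Then the logarithm of each exact sink delay is convex in $y$. Hence minimizing the maximum delay, minimizing a nonnegative weighted sum of delays, and minimizing area under delay bounds are all convex programs.

A branch inside a stage behaves differently, because its resistance shields its capacitance from the rest of the circuit. We use this effect to encode PARTITION, which is NP-complete [22]. Divide the given positive integers by their total $S$ to obtain $w_1,\dots,w_n$. Either some subset has sum $1/2$, or every subset sum differs from $1/2$ by at least $1/(2S)$.

The construction uses constants $0<\underline\sigma<\bar\sigma<\beta$ and a small number $\eta>0$. A source with $R_D=1$ drives a node called the *hub*. The following components are attached to the hub.

- A fixed switch-level buffer has input capacitance 1 and output resistance 1. It directly drives a sink $A$ of capacitance $C_A$.
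- For $1\le i\le n$, segment $i$ has $\hat r_i=1/(\eta w_i)$, $\hat c_i=2\eta^2w_i$, and $\hat f_i=0$. It ends in a sink of capacitance $\eta w_i$. Its width is $1/\sigma_i$, where $\sigma_i$ may be chosen in $[\underline\sigma,\bar\sigma]$.
- Segment 0 is defined in the same way, with $w_0=\eta$ and the fixed value $\sigma_0=\beta-\eta$. Its sink is called $B$.

Let $X_A=E$ and $X_B=E+\beta E'''$. Their $p$-quantiles are $t_A=L$ and $t_B>t_A$. For $j\in\{A,B\}$, define

$$\varphi_j(\sigma)=\frac{\text{density of }X_j+E'+\sigma E''\text{ at }t_j}{\text{density of }X_j\text{ at }t_j}.$$

The next two lemmas are proved in the Appendix.

*Lemma 7:* For sufficiently small $\eta$, the hub and sink $B$ have delays

$$t_j+\eta\sum_{i=1}^nw_i\varphi_j(\sigma_i)+O(\eta^2),$$

with $j=A$ and $j=B$, respectively. Sinks $1,\dots,n$ are faster than $B$. The bound on $\eta$ and the implied constants depend only on $p,\underline\sigma,\bar\sigma,\beta$.

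*Lemma 8:* There are rationals $0<\underline\sigma<\bar\sigma<\beta$, depending only on $p$, such that on $[\underline\sigma,\bar\sigma]$,

$$\varphi_A'<0<\varphi_B'\qquad\text{and}\qquad\varphi_A''-\varphi_A'\varphi_B''/\varphi_B'<0 .$$

Thus each width trades the delay of $A$ against the delay of $B$ along a strictly concave curve. This pushes it toward one of its two bounds.

*Theorem 4:* Fix a rational threshold $p$. Consider choosing continuous wire widths within given bounds to minimize the maximum exact sink delay of a tree. Unless P = NP, no algorithm finds a solution within a factor $1+\epsilon$ of the optimum in time polynomial in the input length and $\log(1/\epsilon)$. This holds even for trees with one branch point and one fixed switch-level buffer.

*Proof:* Take the constants of Lemma 8. Reparametrize $\sigma$ by $z\in[0,1]$ so that

$$\varphi_B(\sigma)=\varphi_B(\underline\sigma)+k_Bz,\qquad \varphi_A(\sigma)=\varphi_A(\bar\sigma)+k_A\big(1-z+\psi(z)\big),$$

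where $k_A,k_B>0$ and $\psi(0)=\psi(1)=0$. Lemma 8 gives $\psi''<0$ on $[0,1]$. Hence $\psi(z)\ge cz(1-z)$ for a constant $c>0$.

Let $t_j^*=t_j+\eta\big(\varphi_j(\underline\sigma)+\varphi_j(\bar\sigma)\big)/2$. The stage of sink $A$ has delay $LC_A$. Choose a rational $C_A$ with $LC_A=t_B^*-t_A^*+O(\eta^2)$. This takes time polynomial in $\log(1/\eta)$, since the densities are elementary functions and $t_B$ can be found by bisection. Put

$$m_A=\sum_{i=1}^nw_i\big(\tfrac12-z_i+\psi(z_i)\big),\qquad m_B=\sum_{i=1}^nw_i\big(z_i-\tfrac12\big),\qquad m=\max\{m_A,m_B\}.$$

By Lemma 7, the maximum sink delay is

$$t_B^*+\eta\max\{k_Am_A,\ k_Bm_B\}+O(\eta^2). \tag{7}$$

For every choice of widths, $\big|\sum_iw_iz_i-\frac12\big|\le m$ and $\sum_iw_i\psi(z_i)\le2m$. Rounding $z_i$ to the nearer of 0 and 1 moves it by at most $2\psi(z_i)/c$. So some subset has a sum within $(1+4/c)m$ of $1/2$. If there is no partition, it follows that $m\ge c_1/S$ for a constant $c_1>0$.

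If there is a partition, then $m_A=m_B=0$ is attainable. With $\epsilon=\eta^2$, (7) shows that every $(1+\epsilon)$-approximate solution then has $m=O(\eta)$. Take $\eta=c_2/S$ for a sufficiently small rational constant $c_2$. Evaluating $m$ at the returned solution to accuracy $c_1/(4S)$ decides PARTITION. ∎

## VI. CONCLUDING REMARKS

The convexity on which Elmore-based sizing of a line rests is a property of the RC circuit itself. The Elmore delay need not serve as the objective. With switch-level buffers, it can instead serve as a preconditioner for the exact delay, with a quality independent of the length of the line.

Our results are theoretical, and we have not implemented EBWS. They are exact for the circuit model of Section II, which has no inductance or coupling. The runtime counts real operations, and we have not analyzed roundoff. We have also not optimized the constants: $K/\kappa=320$ at the 50% threshold.

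Two questions remain open. The first is whether Theorem 3 extends to buffers of finite gain, for which we proved only convexity. The second is whether general trees admit an algorithm polynomial in the input length and $1/\epsilon$, which Theorem 4 does not exclude.

## APPENDIX
## PROOFS OF LEMMAS

Let $F$ and $f$ be the distribution function and density of $X=\sum_k\tau_kE_k$, where $\tau_1$ is the largest time constant. Both are smooth in $(t,\tau)$ for $t>0$, and $f>0$ there. Let $\tilde X=X-\tau_1E_1$.

By Prékopa's theorem, $f$, $F$, and $1-F$ are log-concave in $t$. So $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. We use two more published results.

- *Efron's theorem* [23]: If $W_1,\dots,W_N$ are independent with log-concave densities, then $\mathbb E[W_k\mid\sum_jW_j=t]$ is nondecreasing in $t$.
- *The Brascamp–Lieb inequality* [24], [25]: Consider a probability density proportional to $e^{-\Phi}$ on an open convex set, where $\Phi$ is smooth and $\nabla^2\Phi\succ0$. Then every smooth bounded $g$ satisfies $\operatorname{Var}g\le\mathbb E[\nabla g^T(\nabla^2\Phi)^{-1}\nabla g]$.

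We begin with a lemma used throughout the proof of Lemma 3.

*Lemma 9:* For $w\ge0$,

$$\frac{(1-qe^{w/\tau_1})_+}{p}\le\frac{f(Q-w)}{f(Q)}\le\frac1q .$$

*Proof:* By the two monotonicity properties, the ratio lies between $F(Q-w)/p$ and $(1-F(Q-w))/q$. Moreover,

$$\tau_1f(t)=\Pr(\tilde X\le t<X)\le1-F(t).$$

Integrating this bound on $f/(1-F)$ gives $1-F(Q-w)\le qe^{w/\tau_1}$. ∎

*Proof of Lemma 3:* The densities of sums of two and three unit exponentials are $we^{-w}$ and $w^2e^{-w}/2$. Hence

$$\begin{aligned}f(t)\,\mathbb E[E_k\mid X=t]&=\mathbb Ef(t-\tau_kE'),\\ f(t)\,\mathbb E[E_k^2\mid X=t]&=2\,\mathbb Ef(t-\tau_kE'-\tau_kE'').\end{aligned} \tag{8}$$

Let $X_a=\sum_k\tau_ke^{ah_k}E_k$, $Y=\sum_kh_k\tau_kE_k$, and $Z=\sum_kh_k^2\tau_kE_k$. Differentiate the expectation of a smooth test function of $X_a$ and integrate by parts. At $a=0$, this gives

$$\partial_aF=-f\,\mathbb E[Y\mid X=t],\qquad \partial_a^2F=-f\,\mathbb E[Z\mid X=t]+\partial_t\big(f\,\mathbb E[Y^2\mid X=t]\big).$$

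Write $Q'$ and $Q''$ for the derivatives of the quantile at $a=0$. Differentiating $F(Q)=p$ twice gives the following formulas, known from risk analysis [26]:

$$Q'=\mathbb E[Y\mid X=Q],\qquad Q''=\mathbb E[Z\mid X=Q]-\frac{V'(Q)}{f(Q)}, \tag{9}$$

where $V(t)=f(t)\,\mathbb E[(Y-Q')^2\mid X=t]$.

• *To prove (1):* By (8) and (9), $\partial Q/\partial\tau_k=\mathbb Ef(Q-\tau_kE')/f(Q)$. By Lemma 9, this is at most $1/q$ and at least

$$\frac1p\,\mathbb E(1-qe^{E'})_+=\frac{p-qL}{p}.$$

The function $p-qL$ vanishes at $p=0$ and has derivative $L\ge p$. So it is at least $p^2/2$.

• *To prove the upper bound in (2):* Let $\tilde Y=Y-h_1\tau_1E_1$. Then

$$V(t)=\frac1{\tau_1}\,\mathbb E\Big[\big(\tilde Y+h_1(t-\tilde X)-Q'\big)^2e^{-(t-\tilde X)/\tau_1};\ \tilde X\le t\Big].$$

For $t\ge Q$, restricting the expectation to $\tilde X\le Q$ gives a lower bound, with equality at $t=Q$. Therefore

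$$V'(Q)\ge2h_1f(Q)\,\mathbb E[Y-Q'\mid X=Q]-\frac{V(Q)}{\tau_1}=-\frac{V(Q)}{\tau_1}.$$

By (9),

$$Q''\le\mathbb E[Z\mid X=Q]+\frac{\operatorname{Var}(Y\mid X=Q)}{\tau_1}.$$

The first term is at most $\frac1q\sum_k\tau_kh_k^2$, by (8) and Lemma 9.

For the second term, let $W_k=\tau_kE_k$ and condition on $X=Q$. By Efron's theorem, the conditional mean of $W_j$ given $W_k$ is nonincreasing in $W_k$ for $j\ne k$. So the conditional covariance matrix $\Sigma$ has nonpositive off-diagonal entries. Its rows sum to zero. Hence

$$\operatorname{Var}(Y\mid X=Q)=\sum_{j<k}|\Sigma_{jk}|(h_j-h_k)^2\le2\sum_k\Sigma_{kk}h_k^2\le\frac4q\sum_k\tau_k^2h_k^2,$$

where the last step uses (8) and Lemma 9. Since $\tau_k\le\tau_1$, we get $Q''\le\frac5q\sum_k\tau_kh_k^2$.

• *To prove the lower bound in (2):* Scale time so that $Q=1$. Let

$$\ell(\mu)=-\ln\Pr\Big(\sum_ke^{\mu_k}E_k\le1\Big).$$

Integrate out $E_1$, and use the variables $w_k=\mu_k+\ln E_k$ for $k\ge2$. Then $e^{-\ell}$ is the integral of $e^{-\Phi}$ over the fixed convex set $\sum_{k\ge2}e^{w_k}<1$, where

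$$\Phi=\sum_{k\ge2}\big(e^{w_k-\mu_k}-w_k+\mu_k\big)-\ln(1-e^{-b}),\qquad b=e^{-\mu_1}\Big(1-\sum_{k\ge2}e^{w_k}\Big).$$

Move $w$ in a direction $\zeta$ and $\mu$ in the direction $h$. Direct differentiation gives

$$\Phi''=\sum_{k\ge2}E_k\left[(\zeta_k-h_k)^2+\frac{\tau_k}{\tau_1}\,\frac{\zeta_k^2}{e^b-1}\right]+\frac{b}{e^b-1}\Big[A^2+\omega(A+h_1)^2\Big],$$

where

$$A=\frac{\sum_{k\ge2}e^{w_k}\zeta_k}{1-\sum_{k\ge2}e^{w_k}},\qquad \omega=\frac b{1-e^{-b}}-1>0 .$$

Apply the inequality $\alpha s^2+\alpha'(s-h)^2\ge\frac{\alpha\alpha'}{\alpha+\alpha'}h^2$ to each bracket, and use $\tau_k\le\tau_1$. For every $\zeta$, we obtain

$$\Phi''\ge\sum_{k\ge2}\frac{\tau_k}{\tau_1}E_ke^{-b}h_k^2+\frac{b-1+e^{-b}}{e^b-1}\,h_1^2. \tag{10}$$

Let $\langle\cdot\rangle$ denote the average over $w$ with density proportional to $e^{-\Phi}$. Equivalently,

$$\langle g\rangle=\frac1p\,\mathbb E\big[g\,(1-e^{-b});\ b>0\big],\qquad b=\frac{1-\tilde X}{\tau_1}.$$

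The first and second $\mu$-derivatives of $\Phi$ are bounded in $w$, locally uniformly in $\mu$. So we may differentiate under the integral. By the Brascamp–Lieb inequality,

$$h^T\nabla^2\ell\,h=\langle\partial_h^2\Phi\rangle-\operatorname{Var}(\partial_h\Phi)\ge\big\langle\min_\zeta\Phi''\big\rangle .$$

For $N=1$, there is no integration and this is an equality.

Now $2e^{-b}(1-e^{-b})$ is the density of $E_1+E''/2$, and $2e^{-b}(b-1+e^{-b})$ is the density of $E_1+E'+E''/2$. Average (10), treating the factor $E_k$ as in (8). The result is

$$h^T\nabla^2\ell\,h\ge\frac1{2p}\sum_{k=1}^N\tau_kh_k^2\;\mathbb Ef(1-\tau_kE'-\tau_1E''/2).$$

By Lemma 9, each expectation is at least $f(1)/p$ times

$$\int_0^L(1-qe^w)\,2e^{-w}(1-e^{-w})\,dw=p^2-2q(L-p).$$

This expression vanishes at $p=0$ and has derivative $2(L-p)\ge p^2$. So it is at least $p^3/3$. For every $h$, we conclude that

$$h^T\nabla^2\ell\,h\ge\frac{f(1)}p\cdot\frac{p^2}6\sum_k\tau_kh_k^2. \tag{11}$$

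Let $\theta(a)$ be the logarithm of the $p$-quantile of $X_a$. Then $\ell(\mu+ah-\theta(a)\mathbf 1)$ is constant, and $\mathbf 1^T\nabla\ell=f(1)/p$ at $a=0$. Differentiate twice and apply (11) to $h-\theta'\mathbf 1$. This gives

$$\theta''\ge\frac{p^2}6\sum_k\tau_k(h_k-\theta')^2 .$$

By (1) and homogeneity, $1=Q\ge\frac p2\sum_k\tau_k$. Therefore

$$Q''=\theta''+\theta'^2\ge\sum_k\tau_k\left[\frac{p^2}6(h_k-\theta')^2+\frac p2\theta'^2\right]\ge\frac{p^2}{6+2p}\sum_k\tau_kh_k^2\ge\kappa\sum_k\tau_kh_k^2 .\qquad ∎$$

*Proof of Lemma 4:* Consider one stage, and scale time so that its Elmore delay is 1. Then $Q\in[p/2,1/q]$. Let $R_k=r_1+\dots+r_k$ and

$$\Lambda=\sum_k\frac{r_k}{R_k}\le1+\ln\frac{R_N}{r_1}=O(\log(n\Gamma)).$$

Kirchhoff's laws give $P(s)=V_0$, where $V_N=1$, $I_{N+1}=0$, and

$$I_k=I_{k+1}+sc_kV_k,\qquad V_{k-1}=V_k+r_kI_k .$$

Let $\partial$ denote the derivative with respect to any one $\ln r_k$ or $\ln c_k$. For a given $s$, this recursion and one reverse pass of the chain rule give $P$ and all $\partial P$ in $O(N)$ operations. The polynomial $P$ has nonnegative coefficients and degree at most 1 in each $r_k$ and $c_k$. So $|\partial P(s)|\le P(|s|)$.

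• *To bound the transforms:* For $s,\lambda>0$, put $\Psi_k=V_k+\lambda R_kI_{k+1}$, with $R_0=0$. The recursion gives

$$\Psi_{k-1}\le\Big(1+\frac{r_k}{\lambda R_k}\Big)(1+\lambda sR_kc_k)\,\Psi_k .$$

Since $\sum_kR_kc_k=1$, we get $\ln P(s)\le\Lambda/\lambda+\lambda s$. Optimizing $\lambda$ gives $P(s)\le e^{2\sqrt{\Lambda s}}$.

In the sector $|\arg s|\le2\pi/3$,

$$|1+s\tau|^2\ge1-|s|\tau+|s|^2\tau^2\ge\frac1{1+|s|\tau}.$$

So $|P(s)|^{-2}\le P(|s|)$ there. Both $|1/P|$ and $|\partial P/P^2|$ are therefore at most $e^{4\sqrt{\Lambda|s|}}$ in the sector.

• *To invert the transforms:* Let $\mathcal C$ consist of the two rays $s=1+\xi e^{\pm2\pi\mathrm i/3}$, $\xi\ge0$, oriented upward. All poles lie on $(-\infty,0]$. So $F(t)$, $f(t)$, and $\partial F(t)$ are $1/(2\pi\mathrm i)$ times the integrals over $\mathcal C$ of

$$\frac{e^{st}}{sP},\qquad\frac{e^{st}}{P},\qquad-\frac{e^{st}\,\partial P}{sP^2}.$$

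The disk of radius $1/2$ about a point of $\mathcal C$ lies in the sector. On this disk, $1/3\le|s|\le\xi+3/2$ and $\operatorname{Re}s\le(3-\xi)/2$. For $t\in[p/2,1/q]$, the three integrands are thus analytic on the disk and bounded by $e^{O(\Lambda)-p\xi/8}$. In particular, $f$, $\partial F$, and their $t$-derivatives are bounded by $e^{O(\Lambda)}$ on this interval.

Given a small $\delta_1>0$, let $B=\Lambda+\ln(1/\delta_1)$. Truncate the rays at $\xi=O(B)$ and cut them into pieces of length $1/4$. On each piece, integrate the polynomial that interpolates the integrand at $j$ equally spaced points. By Cauchy's estimate for the $j$th derivative, the interpolation error is at most $e^{O(\Lambda)}2^{-j}$. So $j=O(B)$ gives total error at most $\delta_1$.

There are $O(B^2)$ nodes, and they do not depend on $t$. One set of weights, computed in $O(B^3)$ operations, serves all pieces. Evaluating $P$ and all $\partial P$ at the nodes takes $O(NB^2)$ operations.

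• *To find the gradient:* Perform $O(B)$ bisection steps on the computed values of $F$, each costing $O(B^2)$. They give a $t$ with $|F(t)-p|\le2\delta_1$. Since $f/(1-F)$ is nondecreasing,

$$\frac{tf(t)}{1-F(t)}\ge-\ln(1-F(t))\ge F(t)\qquad\text{for all }t>0 .$$

So $f$ is bounded below by a positive constant between $t$ and $Q$, and $|t-Q|=O(\delta_1)$. We therefore obtain each $\partial Q=-\partial F(Q)/f(Q)$ with error $e^{O(\Lambda)}\delta_1$.

Each $y_i$ affects at most three of the quantities $\ln r_k$ and $\ln c_k$ over all stages, with derivatives of magnitude at most 1. After undoing the scaling, the total $\ell_1$ error is at most $ne^{O(\log(n\Gamma))}\delta_1D$. Since $D\le2T/p$, it suffices to take $\delta_1=\delta/(n\Gamma)^{O(1)}$. Summing $O(NB^3)$ over the stages gives the stated cost. ∎

*Proof of Lemma 6:* Consider one iteration, starting at $y$. If $\|h\|_\infty\le1/2$, each monomial of $D$ changes by a factor of at most $e$ between $y$ and $y+h$. By Theorem 2,

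$$(\kappa/e)H\preceq\nabla^2T(y+h)\preceq eKH. \tag{12}$$

Let $d=(y^*-y)/\Delta$ and $h'=\frac{\kappa}{e^2K}d$. Both lie in the box $[l,u]$. By the left side of (12) and the convexity of $T$,

$$\begin{aligned}\nabla T(y)^Th'+\frac{eK}2h'^THh'&=\frac\kappa{e^2K}\Big(\nabla T(y)^Td+\frac\kappa{2e}d^THd\Big)\\&\le\frac\kappa{e^2K}\big(T(y+d)-T(y)\big)\le-\nu\big(T(y)-T^*\big).\end{aligned}$$

The step $h$ taken by EBWS minimizes $g^Th+\frac{eK}2h^THh$ over the box. Replacing $g$ by $\nabla T(y)$ changes this function by at most $\nu\epsilon T(y)/8$ anywhere in the box. So the right side of (12) gives

$$\begin{aligned}T(y+h)-T^*&\le(1-\nu)\big(T(y)-T^*\big)+\frac{\nu\epsilon}4T(y)\\&\le\Big(1-\frac\nu2\Big)\big(T(y)-T^*\big)+\frac{\nu\epsilon}4T^* .\end{aligned}$$

At the start, $T(y)\le D(y)/q\le e^\Delta D(y^*)/q\le2e^\Delta T^*/(pq)$. After $k$ iterations, the relative error is thus at most $2e^{\Delta-\nu k/2}/(pq)+\epsilon/2$. For the number of iterations in Fig. 1, this is at most $\epsilon$. ∎

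*Proof of Lemma 7:* The resistance of segment $i$ times the capacitance at its far end is $\sigma_i+\eta$. The admittance of this branch, seen from the hub, is

$$\frac{\eta^2w_i}{\sigma_i}\,s+\frac{(\eta w_i+\eta^2w_i/\sigma_i)\,s}{1+s(\sigma_i+\eta)} .$$

On the contour $\mathcal C$, we have $|1+s\tau|\ge\frac{\sqrt3}2\max\{1,|s|\tau\}$ for every $\tau>0$. Recall that $w_0=\eta$ and $\sum_{i\ge1}w_i=1$. So the total admittance of the segments on $\mathcal C$ is

$$\mathcal Y(s)=\eta\sum_{i=1}^n\frac{w_is}{1+s\sigma_i}+O(\eta^2|s|).$$

Uniformly on $\mathcal C$, the transform of the hub voltage is

$$\frac1{s(1+s+\mathcal Y)}=\frac1{s(1+s)}-\eta\sum_{i=1}^n\frac{w_i}{(1+s)^2(1+s\sigma_i)}+O(\eta^2).$$

For sink $B$, divide this by $1+s\beta$.

The poles of an RC tree are real and negative, so we may invert along $\mathcal C$. Near $t_j$, the voltage equals the distribution function of $X_j$, minus $\eta\sum_iw_i$ times the density of $X_j+E'+\sigma_iE''$, up to $O(\eta^2)$. Step responses in an RC tree are nondecreasing [7], and $X_j$ has positive density at $t_j$. Solving for the crossing time gives the stated formula.

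In the same way, sink $i\ge1$ has delay $Q(1,\sigma_i)+O(\eta)$. By (1), $Q(1,\sigma_i)\le Q(1,\bar\sigma)<Q(1,\beta)=t_B$. So this sink is faster than $B$ for small $\eta$. ∎

*Proof of Lemma 8:* A residue calculation gives

$$\varphi_A(\sigma)=\frac L{1-\sigma}-\frac{\sigma\,(1-e^{L-L/\sigma})}{(1-\sigma)^2},$$

with a removable singularity at $\sigma=1$. As $\sigma\to0$, we have $\varphi_A'\to L-1$ and $\varphi_A''\to2(L-2)$.

Case 1) $L\le1$. Both derivatives are negative for small $\sigma>0$.

Case 2) $L>1$. Here $\varphi_A'$ is initially positive. Since $\varphi_A$ is positive and tends to 0 at infinity, $\varphi_A'$ is negative at some point. Apply the mean value theorem between this point and the last preceding zero of $\varphi_A'$. It gives a point where both derivatives are negative.

In either case, fix a rational interval $[\underline\sigma,\bar\sigma]$ on which $\varphi_A'<0$ and $\varphi_A''<0$.

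Now let $\beta\to\infty$. We have $t_B=\Theta(\beta)$ by (1). The numerator of $\varphi_B$ is the sum of the residues of

$$\frac{e^{st_B}}{(1+s)^2(1+s\sigma)(1+s\beta)} .$$

The pole at $-1/\beta$ contributes

$$\frac{e^{-t_B/\beta}}{\beta\,(1-1/\beta)^2\,(1-\sigma/\beta)} .$$

The other poles lie inside a fixed loop in the open left half-plane. Their total contribution and its first two $\sigma$-derivatives are thus exponentially small in $\beta$.

Hence, uniformly on $[\underline\sigma,\bar\sigma]$, the numerator has a positive first derivative of order $\beta^{-2}$ and a second derivative that is $O(\beta^{-3})$. The denominator of $\varphi_B$ does not depend on $\sigma$. So $\varphi_B'>0$ and $\varphi_B''/\varphi_B'=O(1/\beta)$. Any sufficiently large rational $\beta$ has the required properties. ∎
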